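# Safe Region Expansion with Many Ridge Constraints: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe sequential decision problems often have many safety requirements, and one experiment reports on all of them. The bound for the expansion stage of StageOpt (Sui et al., 2018) nevertheless grows at least linearly with the number $n$ of independently modeled safety functions. We determine the best possible dependence on $n$, up to logarithmic factors, for ridge constraints. In this model each safety function is an unknown Lipschitz function, of bounded Matérn RKHS norm, of a known linear form of the decision. The dimension $d\ge2$ is fixed and there is one safe seed.

Let $M$ be the number of intervals needed to resolve one such function to accuracy $\epsilon$, let $\sigma^2$ be the noise variance, and put $\bar n=\min\{n,M^{(d-1)/2}\}$. For small $\epsilon$, the minimax number of evaluations on worst-case decision sets is $\tilde\Theta(\sigma^2\epsilon^{-2}M\bar n)$. On worst-case convex bodies it is $\tilde\Theta(\sigma^2\epsilon^{-2}M\bar n^{(d-3)_+/(d-1)})$. On a cube with the seed at its center, requiring safe evaluations can cost a polynomial factor exactly when $d\ge4$.

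## 1. Introduction

Safe Bayesian optimization searches for a good decision while testing only decisions that satisfy unknown constraints. It starts from a seed that is known to be safe and enlarges a certified region around it. StageOpt (Sui et al., 2018) makes this enlargement a separate first stage. It allows $n$ safety functions, each with its own Gaussian process (GP) model, and observes all of them at every evaluation.

How should the length of this stage depend on $n$? If the functions share a kernel, one design serves them all, and $n$ enters only through a union bound. With different kernels, one may still hope to choose decisions that are informative about many functions at once. However, those decisions may be unsafe, or may become certifiable only after most of the work is done.

A simple model already shows both obstacles. Suppose that a decision $x\in\mathbb R^d$ sets the currents of several electrodes. Tissue site $i$ receives a known linear *load* $\langle a_i,x\rangle$, and its tolerance is an unknown function of that load. Each constraint is then a one-dimensional learning problem, but there can be far more sites than electrodes.

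**Our contributions.** We solve this model up to logarithmic factors, assuming known directions $a_i$, Lipschitz Matérn profiles, one seed, fixed dimension and small $\epsilon$. With $M$ and $\bar n$ as in the abstract, the minimax costs in units of $\sigma^2/\epsilon^2$ are as follows.

| Setting | Cost | Cost once $n\ge M^{(d-1)/2}$ |
|---|---|---|
| Worst-case decision set | $M\bar n$ | $M^{(d+1)/2}$ |
| Worst-case convex body, or the centered cube | $M\bar n^{(d-3)_+/(d-1)}$ | $M^{\max\{1,(d-1)/2\}}$ |
| Centered cube, unsafe evaluations allowed | $M$ | $M$ |

Thus the linear dependence on $n$ cannot be removed in general, even in the plane and even if the goal is only to optimize a known linear utility. It stops at $n=M^{(d-1)/2}$, well below the cost $M^d$ of resolving a general function of $d$ variables. On convex bodies, a different order of exploration makes the dependence sublinear, and only polylogarithmic for $d\le3$.

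## 2. Related Work

SafeOpt (Sui et al., 2015) introduced the reachability benchmark that we use. Berkenkamp et al. (2016) handled several constraints by stacking them into one GP. Their analysis is the source of the term $\gamma_{nt}$ in Theorem 1 of Sui et al. (2018), whose horizon satisfies
$$\frac{t}{\beta_t^2\gamma_{nt}}\gtrsim\frac{|\bar R_0|}{\epsilon^2}.$$
Here $\gamma$ is the maximum information gain, $\beta_t$ is the confidence multiplier, and $\bar R_0$ is the reachable set. For independent components, $\gamma_{nt}$ is at least the sum of the $n$ individual gains at horizon $t$.

Later work developed information-based acquisition rules (Bottero et al., 2022; Hübotter et al., 2024). Prajapat et al. (2024) gave a bound for one constraint with no factor for the size of the domain. For Matérn smoothness $\nu>1$, summing such bounds over our constraints, with the information gain estimates of Vakili et al. (2021), gives order $n\epsilon^{-2-4/(2\nu-1)}$. Our general bound is $\bar n\,\epsilon^{-2-1/\nu}$, up to logarithms.

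Lower bounds for unconstrained kernel optimization are due to Scarlett et al. (2017) and Cai and Scarlett (2021). Wang et al. (2022) and Camilleri et al. (2022) proved lower bounds for best-arm identification with safety constraints. We know of no earlier matching bounds for safe expansion as a function of the number of simultaneously observed constraints.

Our algorithms use several established tools:

- kernel confidence bounds under bounded errors (Scharnhorst et al., 2023);
- an eluder-type count (Russo and Van Roy, 2013), proved by determinant doubling (Awerbuch and Kleinberg, 2008);
- the outer-sphere net for approximating convex sets (Dudley, 1974; Bronshteyn and Ivanov, 1975);
- the center-of-gravity method (Levin, 1965; Newman, 1965);
- safe exploration along lines (Kirschner et al., 2019).

Our lower bounds use the standard change of measure (Kaufmann et al., 2016), applied to configurations on paraboloids. Stacked parabolas and their tangents also appear in constructions for the point–line minimal distance problem (Hunter et al., 2026; Pohoata, 2026). We use no result on that problem.

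## 3. Problem Statement

The decision set $D$ is a known compact subset of the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. It may be finite. The safety functions are
$$g_i(x)=G_i(\langle a_i,x\rangle),\qquad i=1,\dots,n,$$
where the unit vectors $a_i$ are known and the *profiles* $G_i$ are unknown. A decision is safe if $g_i(x)\ge0$ for all $i$. The seed is $0\in D$, and it is known to be safe.

**Regularity assumptions.** Fix a Matérn kernel $k$ on $\mathbb R$ with smoothness $\nu>0$, unit variance and unit length scale. Its reproducing kernel Hilbert space (RKHS) norm satisfies
$$\|G\|_k^2\asymp\int(1+\omega^2)^{\nu+1/2}|\hat G(\omega)|^2\,d\omega. \tag{1}$$
Each profile belongs to the class $\mathcal G$ of $L$-Lipschitz functions on $\mathbb R$ with $\|G\|_k\le B$. The parameters $\nu,B,L$ are known.

**Feedback model.** An evaluation at $x$ returns all $n$ values $g_i(x)$, each with independent $N(0,\sigma^2)$ noise, where $\sigma$ is known.

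**Safe expansion.** We use the reachability operator of Sui et al. (2018) with the Euclidean metric:
$$R_\epsilon(S)=S\cup\bigcap_i\{x\in D:\ \exists x'\in S,\ g_i(x')-\epsilon-L|x-x'|\ge0\}.$$
Let $\bar R_\epsilon$ be the union of its iterates starting from $\{0\}$. An algorithm *solves expansion with budget $T$* if it makes at most $T$ evaluations and returns a set $S\subseteq D$ such that, for every admissible choice of profiles, the following hold jointly with probability at least $1-\delta$:

- every evaluated decision is safe;
- $S$ contains $\bar R_\epsilon$ and consists of safe decisions.

Algorithms may be randomized. They may also evaluate outside $\bar R_\epsilon$.

Our bounds use the quantities
$$M=\min\Big\{\Big(\frac B\epsilon\Big)^{1/\nu},\frac L\epsilon\Big\},\qquad \bar n=\min\{n,M^{(d-1)/2}\},\qquad \Lambda=\log\frac{n\max\{B,L\}}{\epsilon\delta}.$$
Constants $c,C$, with or without subscripts, depend only on $d$ and $\nu$, as do the constants in $O(\cdot)$. The notation $\tilde\Theta$ also hides powers of $\Lambda$. **Throughout, we assume $\delta\le1/4$, $\epsilon\le\sigma$, and $M\ge M_0(d,\nu)$ for a sufficiently large constant $M_0$.**

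## 4. Algorithm

**Overview.** We certify an interval of loads for each constraint. To treat its two ends alike, put $a_{n+i}=-a_i$, $G_{n+i}(y)=G_i(-y)$ and $g_{n+i}=g_i$. The algorithm maintains frontiers $b_1,\dots,b_{2n}$, initially zero, and the polyhedron
$$P=\{x:\langle a_j,x\rangle\le b_j\text{ for all }j\le2n\}.$$
Its output is $D\cap P$.

Let $\kappa$ be the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$ on $\mathbb R^d$. Set
$$\alpha=\frac{\epsilon}{28\kappa},\qquad w=\frac{c_1}{M}<1,$$
with $c_1$ given by Lemma 1.

The $s$-th *measurement* evaluates one decision $\lceil2\sigma^2\alpha^{-2}\log(4ns^2/\delta)\rceil$ times and records the $n$ averages. A profile in $\mathcal G$ is *consistent* for constraint $j$ if it matches all recorded averages for that constraint to within $\alpha$. Let $\ell_j(x)$ and $u_j(x)$ be the infimum and supremum of $G(\langle a_j,x\rangle)$ over consistent profiles. If some constraint has no consistent profile, the algorithm halts.

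**Arbitrary decision sets.** The basic routine measures only decisions whose load is extreme in the certified set. Data and frontiers persist between calls.

> **Algorithm 1: Expand$(A)$**, for compact $A$ with $0\in A\subseteq D$.
>
> 1. For each $j$, let $x_j$ maximize $\langle a_j,\cdot\rangle$ over $A\cap P$.
> 2. Call $j$ *open* if both conditions hold:
>    - (a) $\max_{x\in A}\langle a_j,x\rangle>b_j$;
>    - (b) $\langle a_j,x_j\rangle+(u_j(x_j)-\epsilon/2)/L>b_j$.
> 3. If no index is open, return. Otherwise choose an open $j$.
> 4. If $u_j(x_j)-\ell_j(x_j)>\epsilon/4$, measure $x_j$. Otherwise set $b_j\leftarrow\langle a_j,x_j\rangle+\ell_j(x_j)/L$. Go to step 1.

The variant Expand$^*$ adds a third condition for being open: (c) $\langle a_j,x_j\rangle=b_j$.

**Convex decision sets.** Suppose that $D$ is a convex body, meaning that it is compact and convex with nonempty interior. We can then explore along segments. A *probe* of $q$ is the call Expand$^*([0,q])$. If $q\notin P$ afterwards, the segment leaves $P$ through an *exit index* $j$. This means that its last point $x'$ in $P$ satisfies $\langle a_j,x'\rangle=b_j<\langle a_j,q\rangle$.

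Probes act as a separation oracle. Put $\theta=\min\{w/32,\epsilon/(4L)\}$. For a convex function $F$, the routine Cut$(A,F)$ starts from $E=A$ and repeats the following $\lceil3d\log(1/\theta)\rceil$ times:

1. Probe the centroid $q$ of $E$.
2. If $q\in P$, let $v=\nabla F(q)$. Otherwise let $v=a_j$ for an exit index $j$.
3. Replace $E$ by $\{x\in E:\langle v,x-q\rangle\le0\}$.

For $0<r\le1$, fix a $\sqrt r$-net $Z_r$ of the sphere of radius 3 about the origin, with $|Z_r|\le Cr^{-(d-1)/2}$.

> **Algorithm 2: ConvexExpand.** Start with $A=D$ and $r=1$.
>
> While $r>w$, do the applicable round below and then halve $r$.
>
> - *Net round*, if $r^{-(d-1)/2}\le n$. Run Cut$(A,|\cdot-z|^2)$ for every $z\in Z_r$. Then set $A\leftarrow\{x\in D:\operatorname{dist}(x,D\cap P)\le r/2\}$.
> - *Direct round*, otherwise. Run Cut$(A,-\langle a_j,\cdot\rangle)$ for every $j$. Then set $A\leftarrow\{x\in D:\langle a_j,x\rangle\le b_j+r/2\text{ for all }j\}$.
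>
> Finally, run Expand$^*(A)$.

**Comparison with StageOpt.** StageOpt selects an expander of largest uncertainty. Algorithm 2 instead works from coarse to fine, so that its few long probes serve many constraints. Both of our algorithms also advance each constraint separately. StageOpt requires an expander to be an optimistic witness for all constraints at once, and Appendix B shows that this rule can stall when $n=2$.

## 5. Theoretical Results

There are two main theorems, one for each kind of decision set. Both hold under the assumptions of Section 3, and both are proved in Appendix A.

**Theorem 1 (arbitrary decision sets).**

*(a) For every $D$ and all directions, Expand$(D)$ solves expansion with budget*
$$C\,\frac{\sigma^2}{\epsilon^2}\,M\bar n\,\Lambda^2.$$

*(b) For every choice of the parameters, there are a finite set $D$ and directions for which every algorithm that solves expansion has budget at least*
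$$c\,\frac{\sigma^2}{\epsilon^2}\,M\bar n\,\log\frac1\delta.$$
*This lower bound still holds if the required output is only one safe decision $\hat x$ with $f(\hat x)\ge\max_{\bar R_\epsilon}f-\zeta$. Here $f(x)=\langle e_d,x\rangle$ is known and $\zeta>0$ depends only on $d$.*

For the upper bound, we attach to each measurement a point of the net $Z_w$ and a rounded squared distance to that point. There are $O(M^{(d+1)/2})$ such labels. Within one label, every constraint that requests a measurement is close to a polynomial of bounded degree on the points measured so far. Each label is therefore used only logarithmically often, however many constraints share it.

For the lower bound, $D$ lies along a path that winds through a stack of paraboloids. Every decision is safe in the reference instance. At each of about $M\bar n$ checkpoints, however, an alternative instance agrees with it on the entire past and is unsafe everywhere beyond a short gate. The algorithm must pay for every gate separately.

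**Theorem 2 (convex decision sets).** *Let $D$ be a convex body, and write $(y)_+=\max\{y,0\}$.*

*(a) For all directions, ConvexExpand solves expansion with budget*
$$C\,\frac{\sigma^2}{\epsilon^2}\,M\bar n^{(d-3)_+/(d-1)}\,\Lambda^5.$$

*(b) If $D$ contains the ball of radius $1/\sqrt d$ about the seed, there are directions for which every algorithm that solves expansion has budget at least*
$$c\,\frac{\sigma^2}{\epsilon^2}\,M\bar n^{(d-3)_+/(d-1)}\,\log\frac1\delta.$$

Up to logarithms, the algorithm uses $\min\{n,r^{-(d-1)/2}\}$ probes at scale $r$, and each probe needs $rM$ measurements. For $d\le3$, no scale costs more than the first. For $d\ge4$, finer scales dominate. The lower bound matches this with about $\bar n$ nearly disjoint caps of depth $\bar n^{-2/(d-1)}$, each of which must be checked separately.

**Corollary 1 (price of safety on the cube).** *Let $D=[-1/\sqrt d,1/\sqrt d]^d$. If unsafe evaluations are allowed but the output must still be correct, the minimax budget is $\tilde\Theta(\sigma^2\epsilon^{-2}M)$. For worst-case directions, requiring safe evaluations therefore multiplies the budget by $\tilde\Theta(\bar n^{(d-3)_+/(d-1)})$.*

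**Discussion.** Fix $\nu>1$ and $B,L,\sigma,\delta$. Let $n$ be polynomial in $1/\epsilon$ and at least $M^{(d-1)/2}$. Up to logarithms, the minimax rates are then
$$\epsilon^{-2-\frac{d+1}{2\nu}}\quad\text{on arbitrary sets},\qquad \epsilon^{-2-\frac{\max\{2,d-1\}}{2\nu}}\quad\text{on convex bodies}.$$
The last part of Theorem 1(b) also shows that interleaving expansion with optimization cannot remove the factor $\bar n$ on arbitrary sets.

## 6. Conclusion & Discussion

Observing all constraints together does not always let a safe algorithm learn them together. For ridge constraints and one seed, we have determined the worst-case amount of sharing, up to logarithms, on arbitrary sets and on convex bodies.

Our constants depend on the dimension, and we count evaluations rather than computation. Theorem 2(a) requires access to the continuous convex body. The single seed is used to keep one interval of certified loads per constraint. We do not determine the rates for many scattered seeds, unknown directions, or constraints that depend on several linear forms.

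## A. Proofs

Write $m=d-1$. Let $\mathcal E$ be the event that every recorded average is within $\alpha$ of its mean. Gaussian tails give
$$\mathbb P(\mathcal E^c)\le\sum_{s\ge1}\frac{\delta}{2s^2}<\delta.$$
On $\mathcal E$ the true profiles are always consistent, so $\ell_j\le g_j\le u_j$.

We will repeatedly use the following consequence of Lipschitz continuity:
$$y\mapsto y+G_j(y)/L\quad\text{is nondecreasing}. \tag{2}$$

### A.1. Counting measurements

**Lemma 1.** *If $c_1$ is small enough, then for every $H\in\mathcal G-\mathcal G$ and $y_0\in[-1,1]$ there is a polynomial $p$ of degree at most $\lfloor\nu\rfloor$ such that*
$$|H-p|\le\alpha\ \text{ on }[y_0-w,y_0+w],\qquad |p|\le CBw^{-\lfloor\nu\rfloor}\ \text{ on }[-1,1].$$

*Proof.* If $M=L/\epsilon$, take the constant $H(y_0)$. Its absolute value is at most $2B$, and the error is at most $2Lw=2c_1\epsilon$.

Otherwise let $H_0$ be the part of $H$ with frequencies $|\omega|\le1/w$. By (1) and Cauchy–Schwarz,
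$$\|H-H_0\|_\infty\le CBw^\nu,\qquad \|H_0^{(\lfloor\nu\rfloor+1)}\|_\infty\le CBw^{\nu-\lfloor\nu\rfloor-1}.$$
Also $\|H_0^{(l)}\|_\infty\le CBw^{-l}$ for $l\le\lfloor\nu\rfloor$, because $\int|\hat H|\le CB$. The Taylor polynomial of $H_0$ at $y_0$ therefore has the stated size. Its error is at most $CBw^\nu=Cc_1^\nu\epsilon$. ∎

A measurement is *requested* by an index $j$ whose width $u_j-\ell_j$ at the measured point exceeds $\epsilon/4$. For a sequence of measurements, let $x^s$ be the measured points and $a^s$ the directions of the requesting indices. A labeling of the sequence is *valid* if, whenever $s'<s$ have the same label,
$$|\langle a^s,x^s-x^{s'}\rangle|\le w. \tag{3}$$

**Lemma 2.** *In a valid labeling, each label occurs at most $C\Lambda$ times. This holds whether or not $\mathcal E$ occurs.*

*Proof.* Number the measurements with a given label $1,\dots,N$. Just before measurement $s$, two consistent profiles differ by more than $\epsilon/4$ at the load $\langle a^s,x^s\rangle$. Their difference is at most $2\alpha$ in absolute value at the load of every earlier measured point, because each measurement records all constraints.

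Apply Lemma 1 to this difference, and compose the resulting polynomial with $\langle a^s,\cdot\rangle$. By (3), we obtain a polynomial $p_s$ on $\mathbb R^d$ with
$$|p_s(x^s)|\ge\epsilon/4-\alpha\ge6\kappa\alpha,\qquad |p_s(x^{s'})|\le3\alpha\quad(s'<s).$$
Write $p_s=\langle\vartheta_s,\phi(\cdot)\rangle$, where $\phi(x)\in\mathbb R^\kappa$ lists the monomials. Equivalence of norms gives $\|\vartheta_s\|_\infty\le CBw^{-\lfloor\nu\rfloor}$. Hence there is $\lambda\in(0,1]$, with $\log(1/\lambda)\le C\Lambda$, such that $\lambda\|\vartheta_s\|_\infty\le3\alpha$ for all $s$.

Let $\Delta_s$ be the largest absolute determinant of $\kappa$ vectors chosen from
$$\lambda e_1,\dots,\lambda e_\kappa,\ \phi(x^1),\dots,\phi(x^s).$$
Expand $\phi(x^s)$ in a basis attaining $\Delta_{s-1}$. Each basis vector has inner product at most $3\alpha$ in absolute value with $\vartheta_s$, so some coefficient has absolute value at least 2. Replacing that basis vector by $\phi(x^s)$ shows that $\Delta_s\ge2\Delta_{s-1}$.

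Finally, $\Delta_0=\lambda^\kappa$, and Hadamard's inequality gives $\Delta_N\le\kappa^{\kappa/2}$. Thus $N\le C\Lambda$. ∎

**Lemma 3.** *For $|x|\le1$, a unit vector $a$ and $r\in(0,1]$, there is $z\in Z_r$ such that every $x'$ with $\langle a,x-x'\rangle\ge0$ satisfies*
$$|x'-z|^2-|x-z|^2\ge4\langle a,x-x'\rangle-r.$$

*Proof.* The ray from $x$ in direction $a$ meets the sphere of radius 3 at $z^*=x+\lambda a$, with $\lambda\ge2$. Choose $z\in Z_r$ within $\sqrt r$ of $z^*$. With $v=x-x'$, the left side equals
$$2\lambda\langle a,v\rangle+|v|^2+2\langle v,z-z^*\rangle\ \ge\ 4\langle a,v\rangle-|z-z^*|^2.\qquad∎$$

**Lemma 4.** *Each call of Expand or Expand$^*$ terminates after at most $CM\bar n\Lambda$ measurements. Frontiers never decrease. On $\mathcal E$, every point of $D\cap P$ is safe at all times.*

*Proof.* By (b) and the width test, an update increases $b_j$ by more than $\epsilon/(4L)$. By (a), it occurs only while $b_j<1$. So $P$ only grows, and there are finitely many updates.

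We give two valid labelings. The first labels a measurement at $x$ requested by $j$ with $(j,\lfloor\langle a_j,x\rangle/w\rfloor)$. It uses $O(nM)$ labels.

For the second, take the point $z\in Z_w$ that Lemma 3 assigns to $(x^s,a^s)$, and use the label
$$\big(z,\ \lfloor|x^s-z|^2/w\rfloor\big). \tag{4}$$
Earlier points of the same call remain in $A\cap P$, so $\langle a^s,x^s-x^{s'}\rangle\ge0$ for $s'<s$. If the labels agree, Lemma 3 gives $4\langle a^s,x^s-x^{s'}\rangle\le2w$. This labeling is therefore valid. It uses $O(M^{m/2}\cdot M)$ labels. Lemma 2, applied to the smaller labeling, proves the count.

For safety, we show that $G_j\ge0$ on $[0,b_j]$ at all times. This is true initially. At an update, $y=\langle a_j,x_j\rangle$ lies in $[0,b_j]$, since $0\in A\cap P$. On $\mathcal E$, Lipschitz continuity gives $G_j\ge0$ on $[y,y+\ell_j(x_j)/L]$, which preserves the claim. Each $x\in D\cap P$ has a nonnegative load for one of the two copies of each constraint, so it is safe. ∎

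**Proof of Theorem 1(a).** By Lemma 4 there are $O(M\bar n\Lambda)$ measurements. Each uses $O(\sigma^2\epsilon^{-2}\Lambda)$ evaluations. It remains to show that, on $\mathcal E$, the output $S=D\cap P$ satisfies $R_\epsilon(S)=S$.

Suppose $x\in R_\epsilon(S)\setminus S$, and choose $j$ with $\langle a_j,x\rangle>b_j$. Then (a) holds for $j$. Let $x'\in S$ be a witness for $x$ for this constraint. By (2),
$$b_j<\langle a_j,x\rangle\le\langle a_j,x'\rangle+\frac{g_j(x')-\epsilon}{L}\le\langle a_j,x_j\rangle+\frac{u_j(x_j)-\epsilon}{L}.$$
So $j$ is open, which contradicts termination. Since $0\in S$, we get $\bar R_\epsilon\subseteq S$. ∎

### A.2. The upper bound on convex bodies

At the start of every round of Algorithm 2, and at its final call, $A$ is a convex body containing 0, and
$$\max_{x\in A}\langle a_j,x\rangle\le b_j+r\qquad\text{for all }j. \tag{5}$$
Both facts follow from the definition of $A$ and do not require $\mathcal E$.

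**Lemma 5.** *A probe in the round at scale $r$ makes at most $CrM\Lambda^2$ measurements.*

*Proof.* Suppose $j$ requests a measurement at $(1-\mu)q$. Conditions (a) and (c), together with (5), give
$$0<\mu\langle a_j,q\rangle=\langle a_j,q\rangle-b_j\le r.$$
Label the measurement by the interval containing $\mu$, among $(0,w]$ and
$$\big(w(1+w/r)^l,\ w(1+w/r)^{l+1}\big],\qquad l\ge0.$$
If $\mu'$ has the same label, then $|\mu-\mu'|\le w$ or $|\mu-\mu'|\le\mu w/r$. In both cases $|\mu-\mu'|\langle a_j,q\rangle\le w$, so the labeling is valid. Since $r>w$, it has $O((r/w)\Lambda)$ labels. Apply Lemma 2. ∎

If some $g_i(0)\le\epsilon$, then $\bar R_\epsilon=\{0\}$ and Lemma 4 already gives correctness. For the next two lemmas, assume that $\mathcal E$ holds and that all $g_i(0)>\epsilon$. Define
$$b_j^*=\min\{y\ge0:G_j(y)\le\epsilon\},\qquad K=\{x\in D:\langle a_j,x\rangle\le b_j^*\text{ for all }j\}.$$
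The minimum exists because $G_j$ is continuous and vanishes at infinity. Note that $G_j(b_j^*)=\epsilon$.

**Lemma 6.** *We have $\bar R_\epsilon\subseteq K$. Suppose that $A$ is convex, Expand$^*(A)$ has just returned, and $q\in A\setminus P$. Then every exit index $j$ of $[0,q]$ satisfies*
$$\langle a_j,q\rangle>b_j\ge b_j^*+\frac{\epsilon}{2L}.$$
*In particular, $A\cap K\subseteq P$.*

*Proof.* By (2), every $y\le b_j^*$ satisfies $y+(G_j(y)-\epsilon)/L\le b_j^*$. Hence $R_\epsilon(K)=K$, which proves the first claim.

An exit index satisfies (a) and (c), so it must fail (b). Therefore $G_j(b_j)\le\epsilon/2$. This forces $b_j\ge b_j^*$, and Lipschitz continuity gives the stated gap. ∎

**Lemma 7.** *Suppose $K\subseteq A$, and let $F$ be one of the objectives in Algorithm 2. After Cut$(A,F)$,*
$$\min_{D\cap P}F\le\min_KF+w/2.$$

*Proof.* On the unit ball, $F$ is convex and 8-Lipschitz, and its gradient does not vanish. Let $x^*$ minimize $F$ over $K$, and put $A^*=(1-\theta)x^*+\theta A\subseteq A$.

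Every point of $A^*$ is within $2\theta\le\epsilon/(2L)$ of $x^*$. By Lemma 6, no cut made with an exit index removes such a point.

By Grünbaum (1960), each side of a hyperplane through the centroid of a convex body contains at least a fraction $1/e$ of its volume. So the final set $E$ has volume less than $\theta^d\operatorname{vol}(A)=\operatorname{vol}(A^*)$. Some $x\in A^*$ was therefore removed by a gradient cut at a point $q\in D\cap P$. By convexity,
$$F(q)\le F(x)\le F(x^*)+16\theta\le F(x^*)+w/2.\qquad∎$$

**Proof of Theorem 2(a).**

*Correctness.* We show that $K\subseteq A$ after every round. For a direct round, Lemma 7 gives $\max_K\langle a_j,\cdot\rangle\le b_j+w/2$ for each $j$, which suffices.

For a net round, let $S=D\cap P$ at the end of the round, and take $x\in K\setminus S$. Since $S$ is convex, there is a unit vector $a$ with $\langle a,x-x'\rangle\ge\operatorname{dist}(x,S)$ for all $x'\in S$. Take $z\in Z_r$ from Lemma 3. Lemma 7 supplies $x'\in S$ with $|x'-z|^2\le|x-z|^2+w/2$. Hence $4\operatorname{dist}(x,S)\le r+w/2\le2r$, as required.

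After the final call, Lemma 6 gives $\bar R_\epsilon\subseteq K\subseteq P$. Safety follows from Lemma 4.

*Cost of the rounds.* Put $n_r=\min\{n,r^{-m/2}\}$. Since $r>w$, we have $n_r\le C\bar n$. The round at scale $r$ makes $O(n_r\Lambda)$ probes, and hence $O(rn_rM\Lambda^3)$ measurements by Lemma 5. Also $n_r\ge1$ and $r\le n_r^{-2/m}$, so
$$rn_r\le n_r^{1-2/m}\le C\bar n^{(m-2)_+/m}.$$
There are $O(\Lambda)$ rounds. Together they make $O(M\bar n^{(m-2)_+/m}\Lambda^4)$ measurements.

*Cost of the final call.* At this point $w/2<r\le w$.

If the last round was direct, then $n\le C\bar n$. By (c) and (5), all loads at which a given $j$ requests a measurement lie in one interval of length $w$. Labeling by $j$ is therefore valid.

If the last round was a net round, then $|Z_w|\le C\bar n$. Use the labels (4). Let $S=D\cap P$ at the start of the call, and put $\rho_z=\operatorname{dist}(z,S)^2$. Since $S\subseteq A\cap P$, Lemma 3 gives $|x^s-z|^2\le\rho_z+w$. Since $x^s$ is within $w$ of $S$, we also have $|x^s-z|^2\ge\rho_z-8w$. Each $z$ thus occurs in at most 10 labels.

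In both cases the call makes $O(\bar n\Lambda)$ measurements. This is covered by the bound for the rounds, because $\bar n\le M\bar n^{(m-2)_+/m}$. Multiplying by $O(\sigma^2\epsilon^{-2}\Lambda)$ evaluations per measurement completes the proof. ∎

### A.3. Tools for the lower bounds

**Lemma 8.** *Let $g^0,\dots,g^N:D\to\mathbb R^n$ be admissible instances with the same directions and with safe sets $\Sigma_0,\dots,\Sigma_N$. Suppose that no correct output for $g^0$ is contained in any $\Sigma_l$ with $l\ge1$, and that*
$$\sum_{l\ge1:\ x\in\Sigma_l}|g^l(x)-g^0(x)|^2\le\Gamma\epsilon^2\qquad\text{for all }x\in\Sigma_0. \tag{6}$$
*If an algorithm evaluates safely and answers correctly with probability at least $1-\delta$ on each instance, its budget satisfies*
$$T\ge\frac{N\sigma^2\log(1/\delta)}{2\Gamma\epsilon^2}.$$
*If (6) holds for all $x\in D$ with the sum taken over all $l$, the same bound holds when unsafe evaluations are allowed.*

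*Proof.* Fix $l$. Stop the algorithm when it first proposes a point outside $\Sigma_0\cap\Sigma_l$, before it sees the observation. Let $E_l$ be the event that this stopped run ends with a proposal outside $\Sigma_l$, or with an output not contained in $\Sigma_l$.

Success under $g^0$ implies $E_l$, whereas $E_l$ implies failure under $g^l$. Thus $\mathbb P_0(E_l)\ge1-\delta$ and $\mathbb P_l(E_l)\le\delta$. Data processing and the chain rule for relative entropy give
$$\frac14\log\frac1\delta\le(1-2\delta)\log\frac{1-\delta}{\delta}\le\frac1{2\sigma^2}\,\mathbb E_0\sum_t\mathbf 1\{x_t\in\Sigma_0\cap\Sigma_l\}\,|g^l(x_t)-g^0(x_t)|^2,$$
where $x_t$ runs over the evaluations of the full run. Sum over $l$ and use (6).

For the last claim, do not stop the run, and let $E_l$ concern only the output. ∎

**Hard profiles.** Fix a smooth nondecreasing function $\psi$ equal to 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Fix a smooth compactly supported function $\chi$ equal to 1 on $[-3,3]$. Set $h=C_1/M$ and $\psi_b(y)=\psi((y-b)/h)$. We take $M_0$ large enough that $h\le1/(8\sqrt d)$.

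**Lemma 9.** *If $C_1$ is large enough, $\mathcal G$ contains every function $\epsilon\chi\cdot(2+3\sum\pm\psi_b)$ in which the sum has at most three terms, each with $|b|\le1$.*

*Proof.* The function $\chi\psi_b$ has bounded $L^1$ norm. Its derivative is $\psi_b'$ plus a fixed smooth compactly supported function. Its Fourier transform is therefore bounded by
$$C\min\{1,|\omega|^{-1}(1+h|\omega|)^{-\nu-1}\}.$$
By (1), $\|\chi\psi_b\|_k\le Ch^{-\nu}$. The stated profiles thus have norm at most $C\epsilon h^{-\nu}$ and Lipschitz constant at most $C\epsilon/h$. By the definition of $M$, these are at most $B$ and $L$ when $C_1$ is large. ∎

In what follows, every unused constraint has profile $2\epsilon\chi$ in all instances.

**One active constraint.** Let the reference profile be $2\epsilon\chi$. Two families of alternatives give the bound
$$T\ge c\,\sigma^2\epsilon^{-2}M\log(1/\delta). \tag{7}$$

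*(i)* Let $D$ be as in Theorem 2(b), with any direction $a_1$. In the reference instance, steps of length at most $\epsilon/L$ are allowed everywhere, so $\bar R_\epsilon=D$. For $0\le l<\lfloor1/(2h\sqrt d)\rfloor$, subtract $3\epsilon(\psi_{2lh}-\psi_{(2l+1)h})$ from the profile. Each alternative makes a point of $D$ unsafe and leaves the seed safe. The perturbations are nonzero on disjoint intervals. Lemma 8 with $\Gamma=9$ gives (7), even when unsafe evaluations are allowed.

*(ii)* Let $D$ be a finite subset of $[0,e_d]$ containing both endpoints, with gaps at most $\epsilon/L$, and let $a_1=e_d$. For $0\le l<\lfloor1/(2h)\rfloor$, subtract $3\epsilon\chi\psi_{lh}$. A point that is safe for this alternative has load below $(l+1)h\le1/2$. Its value is changed only if its load exceeds $lh$. Lemma 8 with $\Gamma=9$ gives (7), both for expansion and for maximizing $\langle e_d,x\rangle$ to accuracy $1/4$.

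**Paraboloid coordinates.** For an integer $Q\ge1$ and $(\xi,\eta)\in\mathbb R^m\times\mathbb R$, define
$$X(\xi,\eta)=\varrho\Big(\frac\xi Q,\ \frac{\eta-|\xi|^2/2}{Q^2}\Big).$$
This is a bijection of $\mathbb R^d$ that fixes the origin. Choose $\varrho=\varrho(d)>0$ so that $|X(\xi,\eta)|\le1/\sqrt d$ whenever $\|\xi\|_\infty\le5Q$ and $|\eta|\le(15m+10)Q^2$.

For $v\in\mathbb Z^m$ with $\|v\|_\infty\le7Q$, put
$$a_v=\frac{(v/Q,1)}{|(v/Q,1)|},\qquad \pi_v(\xi,\eta)=\eta-\tfrac12|\xi-v|^2.$$
Then
$$\langle a_v,X(\xi,\eta)\rangle=\frac{\varrho}{Q^2|(v/Q,1)|}\Big(\pi_v(\xi,\eta)+\tfrac12|v|^2\Big).$$
So we may regard $\pi_v$ as an increasing affine function of the load.

Set $\tau=C_2Q^2/M$, with $C_2=C_1\sqrt{1+49m}/\varrho$. An increase of $\tau$ in $\pi_v$ increases the load by at least $h$. For each value $y$ that $\pi_v$ takes on the unit ball, there is therefore a ramp $\Psi_{v,y}=\psi_b(\langle a_v,\cdot\rangle)$, with $|b|\le1$, such that
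$$\Psi_{v,y}=0\ \text{ where }\pi_v\le y,\qquad \Psi_{v,y}=1\ \text{ where }\pi_v\ge y+\tau.$$

We choose $Q=\lfloor c_2\bar n^{1/m}\rfloor$, where $c_2\le1/10$ and $C_2c_2^2\le1/2$. If $Q=0$, then $\bar n$ is bounded by a constant, and (7) proves both Theorem 1(b) and Theorem 2(b). Otherwise
$$(10Q)^m\le n,\qquad \tau\le\tfrac12,\qquad Q^m\ge c\bar n. \tag{8}$$
We assume (8) from now on.

### A.4. The lower bounds

**Proof of Theorem 1(b).**

*The decision set.* Take a Hamiltonian path starting at 0 in the grid graph on $\{0,5,\dots,5Q\}^m$. Its edges are axis-parallel and have length 5.

Form a curve in $(\xi,\eta)$-space as follows. Traverse this path at height $\eta=0$, rise vertically by 5, traverse it backwards, and rise again. Continue until the traversal at height $(15m+10)Q^2$ is complete.

Let $D$ be a finite set of points along the image of this curve under $X$. Include both endpoints, and keep consecutive points within distance $\epsilon/L$. Use the directions $a_v$ for $v\in V=\{-2,\dots,5Q+2\}^m$. By (8), there are at most $n$ of them. In the reference instance every constraint equals $2\epsilon$ on $D$, so $\bar R_\epsilon=D$.

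*The alternatives.* On every horizontal edge at heights $5,10,\dots,5Q^2$, place checkpoints at distances $0,\tau,\dots,(\lfloor1/\tau\rfloor-1)\tau$ from the start of the edge. Their number satisfies
$$N\ge Q^2\cdot Q^m\cdot\frac1{2\tau}\ge cM\bar n.$$
The *past* of a checkpoint $p$ is the curve up to and including $p$. Its *gate* is the open segment of length $\tau$ immediately after $p$. Distinct gates are disjoint.

Let $\pi_v^p$ be the maximum of $\pi_v$ over the past of $p$, and define
$$g_v^p=2\epsilon-3\epsilon\,\Psi_{v,\pi_v^p},\qquad v\in V.$$
This instance agrees with the reference on the past, which contains the seed. It is admissible by Lemma 9.

*Every point beyond the gate is unsafe for $g^p$.* Let $\eta_0$ be the height of $p$, and let $(\xi,\eta)$ be a point of the curve in neither the past nor the gate. It suffices to find $v\in V$ with $\pi_v(\xi,\eta)\ge\pi_v^p+\tau$.

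Past points of height at most $\eta_0-5$ have $\pi_v\le\eta_0-5$ for every $v$. Call the other past points *recent*. They have height at most $\eta_0$, and their $\xi$-coordinates lie on the part of the current traversal up to $p$.

*Case 1: the point lies on the same edge as $p$.* Choose local coordinates in which that edge runs from 0 to $5e_1$. Write $\xi=\lambda e_1$, where $\tau\le\lambda\le5$. Take $v=\lambda'e_1\in V$ with $\lambda+1\le\lambda'\le\lambda+2$.

A recent point on this edge has $\xi$-distance at least $|\xi-v|+\tau$ from $v$. Any other recent point lies over a grid edge that is not incident to $5e_1$, because the traversal has not yet visited that node. Its coordinate $\xi'$ therefore satisfies $\|\xi'-5e_1\|_\infty\ge5$, and so
$$|\xi'-v|\ge\min\{\lambda',3\}\ge|\xi-v|+\tau.$$
Since $|\xi-v|\ge1$, every recent point has $\pi_v\le\pi_v(\xi,\eta)-\tau$. The same holds for the older points, because $\pi_v(\xi,\eta)\ge\eta_0-2$.

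*Case 2: the point lies on a later edge at height $\eta_0$, or on the next vertical segment.* Disjoint edges or nodes of the grid are at distance at least 5, and $p$ is within 1 of the start of its edge. Hence $\xi$ is at distance at least 4 from the $\xi$-coordinate of every recent point. Take $v\in V$ with $|\xi-v|\le1/2$. Then
$$\pi_v(\xi,\eta)\ge\eta_0-\tfrac18,\qquad \pi_v^p\le\max\{\eta_0-5,\ \eta_0-\tfrac12(7/2)^2\}=\eta_0-5.$$

*Case 3: $\eta\ge\eta_0+5$.* Again take $|\xi-v|\le1/2$. Then $\pi_v(\xi,\eta)\ge\eta_0+5-\tfrac18$, while $\pi_v^p\le\eta_0$.

*Information.* We have shown that, on its own safe set, $g^p$ differs from the reference only on the gate of $p$. Let $(\xi,\eta_0)$ lie in that gate. The past contains every grid node at height $\eta_0-5$, so
$$\pi_v^p\ge\eta_0-5-\frac{25m}{8}\qquad\text{for all }v\in V.$$
Thus $g_v^p$ can differ from the reference at this point only if $|\xi-v|^2<10+25m/4$. Only $O(1)$ indices $v$ satisfy this, and each difference is at most $3\epsilon$. Since gates are disjoint, (6) holds with $\Gamma\le C$.

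Finally, the endpoint of the curve has $\langle e_d,x\rangle\ge10\varrho$. Every point that is safe for some $g^p$ has $\langle e_d,x\rangle\le5\varrho$. So the condition on outputs in Lemma 8 holds for expansion, and also for optimization with $\zeta=\min\{\varrho,1/4\}$. That lemma gives both claims. ∎

**Proof of Theorem 2(b).** For $d\le3$, use (7) with family (i). Now let $d\ge4$, and put
$$V=\{1,\dots,Q+2\}^m,\qquad V^\circ=\{2,\dots,Q+1\}^m.$$

The reference instance is $g_v^0=2\epsilon-3\epsilon\Psi_{v,0}$ for $v\in V$. On the convex set $D\cap\{\pi_v\le0\text{ for all }v\in V\}$, every constraint equals $2\epsilon$. This set contains the seed, so it lies in $\bar R_\epsilon$. It also contains $X(v,\eta)$ for all $v\in V$ and $-1\le\eta\le0$.

For $v\in V^\circ$ and $1\le l\le\lfloor1/(2\tau)\rfloor$, form an alternative by subtracting
$$3\epsilon\big(\Psi_{v,-2l\tau}-\Psi_{v,-(2l-1)\tau}\big)$$
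from constraint $v$ alone. This perturbation vanishes unless $-2l\tau<\pi_v<-(2l-2)\tau$. It vanishes at the seed, where $\pi_v\le-2$, so the alternative is admissible by Lemma 9. It makes the reachable point $X(v,-(2l-1)\tau)$ unsafe.

Let $x=X(\xi,\eta)$ be safe for the reference instance. Then $\pi_{v'}(\xi,\eta)<\tau\le1/2$ for all $v'\in V$. If alternative $(v,l)$ changes a value at $x$, then $\pi_v(\xi,\eta)>-1$. The identity
$$\pi_{v\pm e_i}=\pi_v\pm(\xi_i-v_i)-\tfrac12$$
now gives $\|\xi-v\|_\infty<2$. There are at most $4^m$ such $v$, and at most one $l$ for each. Hence (6) holds with $\Gamma=9\cdot4^m$.

The number of alternatives is at least
$$\frac{Q^m}{4\tau}\ge cMQ^{m-2}\ge cM\bar n^{(d-3)/(d-1)}.$$
Lemma 8 completes the proof. ∎

**Proof of Corollary 1.** The lower bound is (7) with family (i).

For the upper bound, measure points on the main diagonals of the cube as long as some constraint has width greater than $\epsilon/4$ at such a point. Cutting the diagonals into pieces of length at most $w$ gives a valid labeling with $O(M)$ labels. By Lemma 2, this takes $O(M\Lambda)$ measurements.

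Every load that a constraint takes on the cube is also taken on a main diagonal. All widths on $D$ are therefore at most $\epsilon/4$, and Expand$(D)$ makes no further measurement. Its output is correct on $\mathcal E$, by the proof of Theorem 1(a). Comparison with Theorem 2 gives the stated ratio. ∎

## B. StageOpt with two constraints

Sui et al. (2018) call $x\in S_t$ an expander if some $x'\notin S_t$ satisfies $u_t^i(x)-L_i|x-x'|\ge0$ for *every* $i$, taking thresholds to be zero. Their display omits the superscript $i$, which we restore. The reachability operator, in contrast, allows a different witness for each constraint. The following example is in their general setting and uses their notation.

Let $D=\{-1,0,1\}$, $S_0=\{-1,1\}$, $L_1=L_2=1$ and $\epsilon\le1/2$. Listing values in the order $-1,0,1$, take
$$g_1=(1+\epsilon,\ \epsilon,\ 0),\qquad g_2=(0,\ \epsilon,\ 1+\epsilon),\qquad f=(1,\ 2,\ 0).$$
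Then $0\in R_\epsilon(S_0)$. Use the identity kernel, $B=5$ and $\sigma=1$. Let the observations be exact, which is a permitted sub-Gaussian noise. After $N$ evaluations of a point, its posterior standard deviation is $(N+1)^{-1/2}$, and each posterior mean is $N/(N+1)$ times the true value.

The point 1 can be selected as an expander only if $u_t^1(1)\ge1$. It can be selected by GP-UCB only if its utility bound is at least that of $-1$, which is at least 1. Both $g_1$ and $f$ have posterior mean zero at the point 1. Either selection therefore requires $\beta_t\sigma_{t-1}(1)\ge1$.

One evaluation reduces the standard deviation by a factor of at most $\sqrt2$, and $\beta_t\ge5$ is nondecreasing. Hence $\beta_t\sigma_{t-1}(1)\ge1/\sqrt2$ for all $t$. It follows that
$$\ell_t^2(1)\le1+\epsilon-1/\sqrt2<1,\qquad \ell_t^2(-1)=0.$$
So the optimal decision 0 is never certified.

The expansion claim of their Theorem 1 thus needs a different expander rule when $n\ge2$. The rule of Berkenkamp et al. (2016), which asks for the inequality for *some* $i$, keeps the point 1 as an expander in this example. None of our theorems depends on either rule.
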